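\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\loc}{\mathrm{loc}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\title{\LARGE \bf A Short Convolution Proof of $H_2$ Proxy Duality
for Well-Posed Partial Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When no transfer function is at hand, $H_2$ performance is measured by two
time-domain proxies, the impulse-to-energy and energy-to-peak norms. Braghini,
Thomas, Shivakumar, Velni and Peet showed that the first norm of a Partial
Integral Equation (PIE) equals the second norm of its dual, provided each system
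has a solution for every input. They differentiate a pairing of the two states
and then prove two inequalities by constructing worst-case inputs. We give a
shorter proof under the same hypothesis. Convolving each integrated state
equation with the state of the other system gives two expressions for one
function. The dynamics cancel, and an exchange of suprema finishes the proof.
No state is differentiated and no input is constructed. The argument applies to
arbitrary bounded operators on a Hilbert space and to mild solutions.
\end{abstract}

\section{Introduction}

Convex synthesis of state feedback usually passes through a dual system, so one
must know which norm of the dual measures the performance of the primal. For the
$H_2$ norm of an ODE this is settled by transposing the transfer function. For
PDEs and delay systems written as Partial Integral Equations (PIEs), the
question has been studied in the time domain: for the $L_2$ gain
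in~\cite{shivakumar}, for the impulse-to-peak norm in~\cite{thomas}, and for two
proxies of the $H_2$ norm in~\cite{braghini}. The main result of the last paper,
\cite[Thm.~9]{braghini}, is
\begin{equation}\label{eq:goal}
\|G(\mcl T,\mcl A,0,\mcl C,\mcl B)\|_{2,i}
=\|G(\mcl T^*\!,\mcl A^*\!,\mcl C^*\!,\mcl B^*\!,0)\|_{\infty,2},
\end{equation}
whenever both systems are well-posed, meaning that a solution exists for every
input. On the left is the impulse-to-energy norm of the primal, and on the right
the energy-to-peak norm of the dual.

For stable ODEs, Eqn.~\eqref{eq:goal} follows from the classical Gramian formulae
recalled in~\cite[Sec.~II-C]{peregudin}. For semigroups, it reflects the duality
of input and output maps~\cite[Ch.~4]{tucsnak}. Both routes rely on a solution
formula, which existence of solutions alone does not supply. The proof
in~\cite{braghini} therefore works with trajectories. It introduces the function
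$\ip{\bar x(t)}{\mcl Tx(\tau-t)}$ of the primal state $x$ and dual state
$\bar x$, differentiates it by the product rule, and evaluates boundary terms to
reach an intertwining identity. The two inequalities in Eqn.~\eqref{eq:goal} are
then proved separately, each by turning a normalized output of one system into
an input of the other. The related arguments in~\cite{shivakumar,thomas} use
integration by parts. All three take the time derivative of a state, although a
PIE provides only the derivatives of $\mcl Tx$ and $\mcl T^*\bar x$.

We start instead from the convolution identity
\[
\bar x*\mcl Tx=\mcl T^*\bar x*x,
\]
which is just the definition of the adjoint. The integrated state equations are
formulae for $\mcl Tx$ and $\mcl T^*\bar x$, and substituting them gives the
intertwining identity (Lem.~\ref{lem:conv}). Both norms are then the same double
supremum (Thm.~\ref{thm:main}). This dispenses with the product rule and the
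smoothness it needs, with the boundary terms, and with both worst-case
constructions, including their exceptional case of zero output.

The intertwining identity itself is due to~\cite[Lem.~8]{braghini}; it is proved
afresh here. Absorbing initial data by integration and pairing trajectories by
convolution is an old device in continuum mechanics, associated with Graffi's
reciprocal theorem and with Gurtin~\cite{gurtin}. The exchange of suprema is the
textbook proof that an operator and its adjoint have equal norms, and it was used
for the impulse-to-peak norm in~\cite[Thm.~1]{thomas}. Our contribution is the
short proof of Eqn.~\eqref{eq:goal} obtained by combining these devices.

Sec.~\ref{sec:problem} fixes the definitions, and Sec.~\ref{sec:duality} contains
the whole proof. Sec.~\ref{sec:example} treats a transport equation in which
neither state is differentiable.

\smallskip
\noindent\textbf{Notation:} Hilbert spaces are real, and $\mcl L(X,Y)$ is the
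space of bounded operators. We write $L_{q,\loc}$ for the functions on
$[0,\infty)$ which are in $L_q[0,\tau]$, in the sense of Bochner, for all
$\tau>0$. For $f,g$ with values in the same Hilbert space,
\begin{align*}
(Jf)(t)&:=\int_0^t f(r)\,dr,\\
(f*g)(t)&:=\int_0^t\ip{f(t-r)}{g(r)}dr .
\end{align*}
Operators, including $J$, are applied before $*$.

\section{System Norms and Problem Statement}\label{sec:problem}

Throughout, $X$ is a Hilbert space, $m,p\ge1$, and
\begin{equation}\label{eq:data}
\mcl T,\mcl A\in\mcl L(X,X),\;\;
\mcl B\in\mcl L(\R^m,X),\;\;
\mcl C\in\mcl L(X,\R^p).
\end{equation}
In a PIE, $X=\R^k\times L_2^n[a,b]$ and these are Partial Integral (PI)
operators, built from matrices, polynomial multipliers and integral operators
with polynomial kernels. Only their boundedness matters here.
As in~\cite{braghini}, $G(\mcl T,\mcl A,\mcl B,\mcl C,\mcl H)$ stands for
\[
\partial_t(\mcl Tx)=\mcl Ax+\mcl Bw,\quad
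\mcl Tx(0)=\mcl Hv,\quad z=\mcl Cx .
\]
We need two instances of this system, and write both in integrated form, as is
customary for mild solutions of differential-algebraic
equations~\cite{gernandt}.

\subsection{Impulse-to-Energy Norm of the Primal}

A solution of $G(\mcl T,\mcl A,0,\mcl C,\mcl B)$ with input $v\in\R^m$ is a pair
$\{x,z\}$, with $\mcl Ax\in L_{1,\loc}$ and $z\in L_{2,\loc}$, such that
\begin{equation}\label{eq:primal}
\mcl Tx=\mcl Bv+J\mcl Ax,\qquad z=\mcl Cx
\end{equation}
at every $t\ge0$.

\begin{defn}[Impulse-to-energy norm]\label{def:2i}
With the inner supremum taken over solutions of Eqn.~\eqref{eq:primal},
\[
\|G(\mcl T,\mcl A,0,\mcl C,\mcl B)\|_{2,i}
:=\sup_{\tau>0}\;\sup_{\norm v=1}\norm z_{L_2[0,\tau]} .
\]
\end{defn}

\subsection{Energy-to-Peak Norm of the Dual}

A solution of $G(\mcl T^*,\mcl A^*,\mcl C^*,\mcl B^*,0)$ with input
$w\in L_2^p[0,\infty)$ is a pair $\{\bar x,\bar z\}$, with
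$\bar x\in L_{1,\loc}$, such that
\begin{equation}\label{eq:dual}
\mcl T^*\bar x=\mcl A^*J\bar x+\mcl C^*Jw,\qquad \bar z=\mcl B^*\bar x
\end{equation}
at every $t\ge0$.

\begin{defn}[Energy-to-peak norm]\label{def:inf2}
With the inner supremum taken over solutions of Eqn.~\eqref{eq:dual},
\[
\|G(\mcl T^*\!,\mcl A^*\!,\mcl C^*\!,\mcl B^*\!,0)\|_{\infty,2}
:=\sup_{\tau>0}\,\sup_{\norm w_{L_2[0,\tau]}=1}\!\norm{\bar z(\tau)} .
\]
\end{defn}

\subsection{Problem Formulation}

\begin{defn}\label{def:wp}
Either system is \textbf{well-posed} if it has at least one solution for each of
its inputs.
\end{defn}

Our task is to prove Eqn.~\eqref{eq:goal} when both systems are well-posed.
Uniqueness, stability and finiteness of the norms are not assumed. Any further
regularity may be included in the word ``solution'' without changing the proofs,
as long as the word has the same meaning in
Defns.~\ref{def:2i}--\ref{def:wp}.

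\smallskip
\noindent\textbf{Note:} This setting contains that of~\cite{braghini}. We read
the differential equations there in the usual absolutely continuous sense, so
that they can be integrated. Then \cite[Eqn.~(2)]{braghini} is
Eqn.~\eqref{eq:primal}, and $z\in L_{2,\loc}$ is implicit there, since the proof
divides by $\norm z_{L_2[0,\tau]}$. The forced state in
\cite[Eqn.~(4)]{braghini} is differentiable, hence locally integrable, and so
satisfies Eqn.~\eqref{eq:dual}.\footnote{If only $\mcl T^*\bar x$ is assumed
absolutely continuous, $\bar x\in L_{1,\loc}$ is still automatic for a PIE
obtained from a well-posed PDE, that is, when $\mcl T$ is a bijection onto the
domain of a semigroup generator $A$ and $\mcl A=A\mcl T$. Indeed,
$\lambda\mcl T-\mcl A$ is then invertible for large $\lambda$, and
$(\lambda\mcl T-\mcl A)^*\bar x
=\lambda\mcl T^*\bar x-\partial_t(\mcl T^*\bar x)+\mcl C^*w\in L_{1,\loc}$.}

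\section{Duality in $\norm{\cdot}_{2,i}$ and $\norm{\cdot}_{\infty,2}$}
\label{sec:duality}

We use two elementary facts. The convolution of two functions in $L_{2,\loc}$ is
continuous, by Cauchy--Schwarz and continuity of translation. Also, for
$f,g\in L_{1,\loc}$,
\begin{equation}\label{eq:fubini}
Jf*g=f*Jg=J(f*g),
\end{equation}
since, by Fubini's theorem, each term at time $t$ is the integral of
$\ip{f(r)}{g(s)}$ over the triangle $r,s\ge0$, $r+s\le t$.

\begin{lem}\label{lem:conv}
Let $\{x,z\}$ be a solution of Eqn.~\eqref{eq:primal} with input $v$, and
$\{\bar x,\bar z\}$ a solution of Eqn.~\eqref{eq:dual} with input $w$. Then
\[
\ip{\bar z(t)}{v}=(w*z)(t)\qquad\text{for every }t\ge0 .
\]
\end{lem}

\begin{proof}
Substituting Eqns.~\eqref{eq:primal} and~\eqref{eq:dual} into
$\bar x*\mcl Tx=\mcl T^*\bar x*x$ gives
\[
J\ip{\bar z}{v}+\bar x*J\mcl Ax=J\bar x*\mcl Ax+Jw*z .
\]
By Eqn.~\eqref{eq:fubini}, the terms containing $\mcl A$ cancel, leaving
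$J\ip{\bar z}{v}=J(w*z)$. The integrands $w*z$ and
$\ip{\bar z}{v}=\ip{\bar x}{\mcl Tx(0)}=\ip{\mcl T^*\bar x}{x(0)}$ are
continuous, the latter by Eqn.~\eqref{eq:dual}. Hence they agree everywhere.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mcl T,\mcl A,\mcl B,\mcl C$ be bounded operators as in
Eqn.~\eqref{eq:data}, for instance PI operators. If
$G(\mcl T,\mcl A,0,\mcl C,\mcl B)$ and
$G(\mcl T^*,\mcl A^*,\mcl C^*,\mcl B^*,0)$ are well-posed, then, in $[0,\infty]$,
\[
\|G(\mcl T,\mcl A,0,\mcl C,\mcl B)\|_{2,i}
=\|G(\mcl T^*,\mcl A^*,\mcl C^*,\mcl B^*,0)\|_{\infty,2}.
\]
\end{thm}

\begin{proof}
Fix $\tau>0$. Let $P$ be the set of primal solutions with $\norm v=1$, and $D$
the set of dual solutions with $\norm w_{L_2[0,\tau]}=1$, each taken together
with its input. By well-posedness, $v$ and $w(\tau-\cdot)$ range over the whole
unit spheres of $\R^m$ and $L_2^p[0,\tau]$. In both spaces
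$\norm h=\sup_{\norm e=1}\ip eh$, so Lem.~\ref{lem:conv} gives
\begin{align*}
\sup_P\norm z_{L_2[0,\tau]}
&=\sup_P\,\sup_D\,(w*z)(\tau)\\
&=\sup_D\,\sup_P\,\ip{\bar z(\tau)}{v}
=\sup_D\norm{\bar z(\tau)} .
\end{align*}
Now take the supremum over $\tau$.
\end{proof}

Applied to $\{\mcl T^*,\mcl A^*,\mcl C^*,\mcl B^*\}$, Thm.~\ref{thm:main} yields
the companion relation of~\cite{braghini},
\[
\|G(\mcl T,\mcl A,\mcl B,\mcl C,0)\|_{\infty,2}
=\|G(\mcl T^*,\mcl A^*,0,\mcl B^*,\mcl C^*)\|_{2,i},
\]
whenever these two systems are well-posed.

\section{An Example}\label{sec:example}

States without a time derivative occur in very simple PIEs. Take the transport
equation E1 of~\cite{braghini}, with the output moved to the boundary:
\begin{gather*}
\partial_tu=-\partial_su,\quad u(t,0)=0,\quad u(0,s)=sv,\\
z(t)=u(t,1).
\end{gather*}
For the state $x=\partial_su\in L_2[0,1]$, the PIE has $\mcl A=-I$ and
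\[
(\mcl Tx)(s)=\int_0^s\! x,\quad (\mcl Bv)(s)=sv,\quad
\mcl Cx=\int_0^1\! x .
\]
Extend $w$ and $Jw$ by zero to negative times, and set
\[
x(t)(s)=v\,\mathbf 1_{\{s>t\}},\qquad \bar x(t)(s)=w(t+s-1).
\]
Both sides of the state equation in~\eqref{eq:primal} equal $v\max(s-t,0)$, and
both sides of the one in~\eqref{eq:dual} equal $(Jw)(t)-(Jw)(t+s-1)$. Thus both
systems are well-posed. The outputs are
\[
z(t)=v\max(1-t,0),\quad
\bar z(t)=\int_0^1(1-r)\,w(t-r)\,dr,
\]
in agreement with Lem.~\ref{lem:conv}, and both norms equal $1/\sqrt3$.

For $v=1$ and $w=\mathbf 1_{[0,1]}$, the functions $\mcl Tx$ and $\mcl T^*\bar x$
are continuously differentiable on $(0,1)$. However,
\[
\norm{x(t+h)-x(t)}=\norm{\bar x(t+h)-\bar x(t)}=\sqrt h
\]
for $0\le t<t+h\le1$, so neither state is differentiable at any point of $(0,1)$.
A product-rule proof needs additional justification for this pair, whereas
Lem.~\ref{lem:conv} applies as it stands.

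\section{Conclusions}

For a well-posed PIE with a well-posed dual, the duality of the two $H_2$ proxies
follows from one substitution into a convolution and one exchange of suprema.
The proof requires neither a solution formula nor a derivative of the state, and
it uses no property of PI operators beyond boundedness.

\end{document}
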